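# The Least Cone Admitting Kuhn-Tucker Multipliers with Gauvin's Bound in Nonsmooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For a locally Lipschitz multiobjective problem in $\mathbb R^n$ with inequality constraints and an arbitrary set constraint, the Kuhn-Tucker rule of Li and Zhang uses the polar of a convex subcone of the contingent cone. The subcone depends on the inequalities. We ask which closed cones, convex or not, can replace all these polars at once, in the sense that a multiplier satisfying Gauvin's bound exists for every strictly feasible contingent direction. For problems whose upper convexificators are bounded, semiregular and span at most $d$ dimensions, we show that there is a least such cone. It is the closure of the set of regular normals to the closed projections of the contingent cone onto subspaces of dimension at most $d$. We compute it for complementarity and rank constraints. In particular, consider a smooth scalar problem with $q$ active inequalities and a strictly feasible contingent direction. At a local solution whose rank is $r\ge1$ below a nontrivial rank bound, some Lagrangian gradient has rank at most $\max\{0,\,q/r-(r+1)/2\}$.

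**Keywords** Upper convexificators · Kuhn-Tucker multipliers · Nonconvex normal cones · Complementarity constraints · Rank constraints

## 1 Introduction and Preliminaries

Gauvin (Ref. [1]) proved that the Mangasarian-Fromovitz qualification characterizes the nonemptiness and boundedness of the multiplier set of a smooth program. Nguyen, Strodiot and Mifflin (Ref. [2]) extended this to Lipschitz objectives and inequalities. Li and Zhang (Ref. [3]) treated multiobjective problems with upper convexificators and an arbitrary set constraint $S$. Their qualification asks for one strictly feasible direction $v$ in the contingent cone $T(S,x)$. Their rule represents $S$ by the polar of a closed convex cone $K_v$ with $v\in K_v\subseteq T(S,x)$. When $T(S,x)$ is not convex, this polar changes with $v$, hence with the inequalities, and it may be as large as a half-space.

Nonconvex normal cones depending only on $S$ and $x$ are well known. Kuhn-Tucker conditions with the limiting normal cone, called M-stationarity conditions, hold under calmness or in the absence of abnormal multipliers (Ref. [4]). Sharper conditions, some of which use normals to tangent cones, were obtained under Guignard or subregularity assumptions by Gfrerer (Refs. [5, 6]) and by Benko and Gfrerer (Ref. [7]). The qualification of Ref. [3] implies neither Guignard's condition nor metric subregularity (Example 4.1). Minimality of the limiting constructions is also known, among constructions that are stable under limits of the base point (Refs. [8, 9]).

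In this paper, we fix $S$ and $x$ and determine all closed cones that can take the place of every polar $K_v^-$. We require that a multiplier exist and satisfy the inequality from which boundedness is derived in Refs. [1, 3]. We call it Gauvin's bound. For bounded semiregular convexificators spanning at most $d$ dimensions, the admissible cones are exactly those containing a cone $N_d(T(S,x))$ defined below (Theorem 2.1). Smooth scalar problems with at most $d-1$ affine inequalities already force this cone. As $d$ grows from $1$ to $n$, it increases from the polar of $T(S,x)$ to the limiting normal cone of $T(S,x)$ at the origin. Without Gauvin's bound, a least cone need not exist (Example 2.1). If one convexificator may fail to be semiregular, the direction lies in the adjacent cone, and $d$ is unrestricted, then the least cone is the limiting normal cone of the adjacent cone (Theorem 3.1).

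The existence part uses a standard regularization, in the spirit of the value function approach of Rockafellar (Ref. [10]) and of image space analysis (Ref. [11]). The main contributions are the converse part and the exact computation of $N_d$ in Section 4. For complementarity constraints, the count that we obtain is also implicit in strong M-stationarity (Ref. [5]), under a different qualification. For rank constraints, our argument extends the rank reduction of Barvinok and Pataki (Refs. [12, 13]). The closest result known to us is that of Boumal, Voroninski and Bandeira (Ref. [14], Theorem 3.4). They bound the number of negative eigenvalues of the dual matrix of a factorized semidefinite program with a smooth feasible manifold. We need no such smoothness, we treat rank-deficient rectangular matrices as well, and we identify the whole cone.

We now fix the notation. The Euclidean and Frobenius norms are denoted by $|\cdot|$. A cone is a nonempty set closed under multiplication by nonnegative numbers, and $C^-$ is the negative polar of $C$. For $x\in S\subseteq\mathbb R^n$, the contingent and adjacent cones are the closed cones

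$$T(S,x)=\{w\mid \liminf_{t\downarrow0}t^{-1}\operatorname{dist}(x+tw,S)=0\},\qquad A(S,x)=\{w\mid \lim_{t\downarrow0}t^{-1}\operatorname{dist}(x+tw,S)=0\}.$$

Let $f^-(x;w)$ and $f^+(x;w)$ be the lower and upper limits of $t^{-1}[f(x+tw)-f(x)]$ as $t\downarrow0$. A closed set $\partial^*f(x)$ is an *upper convexificator* of $f$ at $x$ if its support function majorizes $f^-(x;\cdot)$. It is *semiregular* if its support function majorizes $f^+(x;\cdot)$ (Refs. [15, 16]).

For a closed set $E$ and $z\in E$, the regular normal cone $\hat N(E,z)$ consists of the vectors $\nu$ with $\langle\nu,y-z\rangle\le o(|y-z|)$ for $y\in E$. The limiting normal cone $N(E,z)$ consists of the limits of regular normals at points tending to $z$. We use three facts from Ref. [17].

- If $z$ minimizes $h$ over $E$, then $-\nabla h(z)\in\hat N(E,z)$ for differentiable $h$, and $0\in\partial h(z)+N(E,z)$ for finite convex $h$ (Theorems 6.12 and 8.15).
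- Every limiting normal is a limit of proximal normals (Exercise 6.18).
- If $S$ is closed, then $N(T(S,x),0)\subseteq N(S,x)$ (Proposition 6.27).

If $E$ is a closed cone, then $\hat N(E,tz)=\hat N(E,z)$ for $t>0$. Hence $N(E,0)$ is the closure of $\bigcup_z\hat N(E,z)$. Moreover, every element of $N(E,z)$ is orthogonal to $z$.

**Definition 1.1** Let $C\subseteq\mathbb R^n$ be a closed cone, and let $\pi_W$ be the orthogonal projection onto a subspace $W$. The *shadow* of $C$ on $W$ is $C_W=\operatorname{cl}\pi_W(C)$. Normals to $C_W$ are always taken within $W$. For $d\ge1$, put

$$N_d(C)=\operatorname{cl}\bigcup\{\hat N(C_W,z)\mid \dim W\le d,\ z\in C_W\}.$$

**Proposition 1.1** *Let $C\subseteq\mathbb R^n$ be a closed cone.*

(a) $C^-=N_1(C)\subseteq N_2(C)\subseteq\dots\subseteq N_n(C)=N(C,0)$.

(b) *$N_d(C)=C^-$ if and only if $C_W$ is convex whenever $\dim W\le d$.*

(c) *If $C=L+C_0$, where $L$ is a subspace and $C_0\subseteq L^\perp$ is a closed cone, then $N_d(C)$ equals $N_d(C_0)$ computed in $L^\perp$.*

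*Proof* (a) Normals to a convex shadow lie in $C^-$, and one-dimensional shadows are convex. Conversely, each $\nu\in C^-$ is normal at $0$ to the shadow on $\mathbb R\nu$. Thus $N_1(C)=C^-$. Monotonicity is clear, and $W=\mathbb R^n$ gives $N(C,0)\subseteq N_n(C)$.

It remains to show that every proximal normal $\nu$ to a shadow $C_W$ at a point $z$ lies in $N(C,0)$. After scaling $\nu$, the point $z$ is the unique nearest point of $C_W$ to $z+\nu$. Let $w_\varepsilon$ minimize $|\pi_Ww-z-\nu|^2+\varepsilon|w|^2$ over $C$. As $\varepsilon\downarrow0$, the minimum tends to $|\nu|^2$, so $\varepsilon|w_\varepsilon|^2\to0$ and $\pi_Ww_\varepsilon\to z$. The vectors $z+\nu-\pi_Ww_\varepsilon-\varepsilon w_\varepsilon\in\hat N(C,w_\varepsilon)$ therefore tend to $\nu$.

(b) Sufficiency was just noted. Suppose that $N_d(C)=C^-$ and $\dim W\le d$. Let $y\in W\setminus C_W$, and let $z\in C_W$ be nearest to $y$. Then $y-z\in C^-$ and $\langle y-z,y\rangle=|y-z|^2>0$. Hence $C_W$ is an intersection of half-spaces of $W$.

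(c) The regular normals to $C_W$ are the regular normals in $\mathbb R^n$ to $\operatorname{cl}(C+W^\perp)$. This set does not change when $W$ is replaced by $W\cap L^\perp$. For $W\subseteq L^\perp$, the cones $C$ and $C_0$ have the same shadow. □

## 2 The Least Cone under (CQ1)

Consider the problem

$$\text{(P)}\qquad \operatorname{Min}\ (f_1(y),\dots,f_p(y))\quad\text{s.t.}\quad g_j(y)\le0\ \ (j=1,\dots,q),\quad y\in S,$$

where $p\ge1$, $q\ge0$, and $S\subseteq\mathbb R^n$ is arbitrary. A feasible point $x$ is a *locally weak efficient solution* if no nearby feasible point strictly improves all the objectives.

Throughout, all the functions are Lipschitz near $x$, and $g_j(x)=0$ for all $j$; inactive constraints may be discarded. Bounded upper convexificators $\partial^*f_i(x)$ and $\partial^*g_j(x)$ are given, with support functions $\varphi_i$ and $\psi_j$. The *order* of (P) is the dimension of the linear span of all these sets. For differentiable data we take the gradients as convexificators, so the order is at most $p+q$.

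Following Ref. [3], we say that a vector $v$ satisfies

(CQ1) if $v\in T(S,x)$ and $\psi_j(v)<0$ for all $j$;

(CQ2) if $v\in A(S,x)$ and $\psi_j(v)<0$ for all $j$.

For a closed cone $Q$, a *$Q$-multiplier* is a pair $(\alpha,\beta)\in\mathbb R^p_+\times\mathbb R^q_+$ with $\sum_i\alpha_i=1$ and

$$0\in\sum_i\alpha_i\operatorname{co}\partial^*f_i(x)+\sum_j\beta_j\operatorname{co}\partial^*g_j(x)+Q.\tag{1}$$

It satisfies *Gauvin's bound* for $v$ if

$$\sum_j\beta_j\,|\psi_j(v)|\le\sum_i\alpha_i\varphi_i(v).\tag{2}$$

When $Q=K_v^-$, pairing (1) with $v$ shows that every $Q$-multiplier satisfies (2). For a general $Q$, we ask for one multiplier that does.

**Theorem 2.1** *Let $x\in S\subseteq\mathbb R^n$, let $d\ge1$, and let $Q$ be a closed cone. The following statements are equivalent.*

(a) $N_d(T(S,x))\subseteq Q$.

(b) *Whenever $x$ is a locally weak efficient solution to a problem* (P) *over $S$ of order at most $d$ with semiregular convexificators, and $v$ satisfies* (CQ1), *there is a $Q$-multiplier satisfying* (2).

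(c) *There is $\kappa\ge1$ with the following property. Whenever $x$ minimizes a $C^1$ function $f$ over $S$ subject to at most $d-1$ affine inequalities $g_j\le0$, all active at $x$, and $v$ satisfies* (CQ1), *there are $\beta_j\ge0$ with*

$$-\nabla f(x)-\sum_j\beta_j\nabla g_j\in Q,\qquad \sum_j\beta_j|\langle\nabla g_j,v\rangle|\le\kappa\langle\nabla f(x),v\rangle.$$

The proof uses two lemmas. The first produces multipliers. The second produces problems that isolate a prescribed normal.

**Lemma 2.1** *Let* (P) *have order at most $d$. Let $C$ be a closed cone containing no point at which all the $\varphi_i$ and $\psi_j$ are negative. If $v\in C$ and $\psi_j(v)<0$ for all $j$, then there is an $N_d(C)$-multiplier satisfying* (2).

*Proof* List the convex hulls of the convexificators as $D_1,\dots,D_{p+q}$, with support functions $\sigma_k$. Let $W$ be their span. Since $\sigma_k=\sigma_k\circ\pi_W$, we have $\max_k\sigma_k\ge0$ on $C_W$. Put

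$$h(z)=\max_k\,[\sigma_k(z)-\sigma_k(v)],\qquad \mu=\inf_{C_W}h.$$

Then $-\infty<\mu\le h(\pi_Wv)=0$.

Let $z_\varepsilon$ minimize $h+\varepsilon|\cdot|^2$ over $C_W$. The minimum tends to $\mu$ as $\varepsilon\downarrow0$. Hence $h(z_\varepsilon)\to\mu$, $\varepsilon|z_\varepsilon|^2\to0$, and $\varepsilon z_\varepsilon\to0$. The optimality condition at $z_\varepsilon$ gives

$$\sum_k\lambda_k\xi_k+2\varepsilon z_\varepsilon+\nu=0,\qquad \nu\in N(C_W,z_\varepsilon)\subseteq N_d(C).\tag{3}$$

Here $\xi_k\in D_k$ satisfies $\langle\xi_k,z_\varepsilon\rangle=\sigma_k(z_\varepsilon)$, and $\lambda$ is a probability vector supported on the indices attaining $h(z_\varepsilon)$. Pair (3) with $z_\varepsilon$, which is orthogonal to $\nu$. We obtain

$$\sum_k\lambda_k\sigma_k(v)=\sum_k\lambda_k\sigma_k(z_\varepsilon)-h(z_\varepsilon)=-2\varepsilon|z_\varepsilon|^2-h(z_\varepsilon)\longrightarrow-\mu\ge0.$$

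Passing to a subsequence, we find a probability vector $\lambda$ such that

$$0\in\sum_k\lambda_kD_k+N_d(C),\qquad\sum_k\lambda_k\sigma_k(v)\ge0.$$

Since every $\psi_j(v)$ is negative, the weights of the objectives cannot all vanish. Dividing by their sum gives (1) and (2). □

**Lemma 2.2** *Let $C$ be a closed cone, let $\dim W=k$, and let $\nu\notin C^-$ be a unit regular normal to $C_W$. For every $\kappa\ge1$ and $\varepsilon>0$, there are $a_0,\dots,a_{k-1}\in W$ and $v\in C$ with the following properties.*

(i) *$\langle a_j,v\rangle<0$ for $j\ge1$.*

(ii) *$\langle a_0,y\rangle>0$ for every nonzero $y\in C_W$ such that $\langle a_j,y\rangle\le0$ for all $j\ge1$.*

(iii) *If $\beta_j\ge0$ and $\sum_{j\ge1}\beta_j|\langle a_j,v\rangle|\le\kappa\langle a_0,v\rangle$, then $|\nu+a_0+\sum_{j\ge1}\beta_ja_j|\le\varepsilon$.*

*Proof* Let $\nu\in\hat N(C_W,z)$. Since $\nu\notin C^-$, we have $z\ne0$, and we may take $|z|=1$. As $\nu\perp z$, we have $k\ge2$. Write the points of $W$ as $y=sz+r\nu+u$, where $u\in U=W\cap\{z,\nu\}^\perp$.

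The space $U$ has dimension $k-2$. Hence there are $b_1,\dots,b_{k-1}\in U$ with $\max_j\langle b_j,u\rangle\ge|u|$ for all $u\in U$. We take the vertices of a simplex containing the unit ball, or $b_1=0$ if $k=2$.

Fix $\eta\in(0,1/4)$. By the definition of a regular normal, there is $\delta\in(0,1)$ such that

$$z+r\nu+u\in C_W,\quad |r|\le\delta,\quad|u|\le\delta\quad\Longrightarrow\quad r\le\eta(|r|+|u|).\tag{4}$$

Put $a_0=-\nu+3\eta\delta z$ and $a_j=\nu+b_j-\delta z$ for $j\ge1$.

Suppose that a nonzero $y\in C_W$ satisfies $\langle a_j,y\rangle\le0$ for all $j\ge0$. Then

$$3\eta\delta s\le r\le\delta s-|u|.$$

This forces $s>0$, so we may take $s=1$. Then $3\eta\delta\le r\le\delta$ and $|u|\le\delta$, while (4) gives $r\le2\eta\delta$. This contradiction proves (ii).

Choose $v\in C$ with $\pi_Wv$ so close to $z$ that $\langle a_j,v\rangle\le-\delta/2$ for $j\ge1$ and $\langle a_0,v\rangle\le4\eta\delta$. Then (i) holds. The hypothesis of (iii) gives $\sum_j\beta_j\le8\kappa\eta$, whence

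$$\Big|\nu+a_0+\sum_{j\ge1}\beta_ja_j\Big|\le3\eta+8\kappa\eta\,(2+\max_j|b_j|).$$

The $b_j$ do not depend on $\eta$, so (iii) holds for small $\eta$. □

*Proof of Theorem 2.1* Write $T=T(S,x)$.

(a) ⇒ (b). We verify the hypothesis of Lemma 2.1 for $C=T$, by the argument of Ref. [3]. Suppose that all the $\varphi_i$ and $\psi_j$ are negative at some $w\in T$. Choose $t_k\downarrow0$ and $w_k\to w$ with $x+t_kw_k\in S$. By the Lipschitz property and semiregularity,

$$\limsup_k t_k^{-1}[f_i(x+t_kw_k)-f_i(x)]\le f_i^+(x;w)\le\varphi_i(w)<0,$$

and likewise for each $g_j$. For large $k$, the point $x+t_kw_k$ is feasible and improves every objective. This is a contradiction.

(b) ⇒ (c). Take $\kappa=1$.

(c) ⇒ (a). We may assume that $x=0$. Let $e(t)$ be the supremum of $\operatorname{dist}(y,T)/|y|$ over $y\in S$ with $0<|y|\le t$, and let $e(t)=0$ if there is no such $y$. The function $e$ is bounded and nondecreasing. By compactness of the unit sphere, $e(t)\to0$ as $t\downarrow0$. Thus $\bar e(t)=\int_1^2e(st)\,ds$ is a continuous nondecreasing majorant of $e$ with $\bar e(0)=0$. The function $\omega(y)=\int_0^{2|y|}\bar e(s)\,ds$ is of class $C^1$ and satisfies

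$$\omega(0)=0,\qquad\nabla\omega(0)=0,\qquad\operatorname{dist}(y,T)\le\omega(y)\quad(y\in S).\tag{5}$$

If $\nu\in T^-$, then $0$ minimizes $-\langle\nu,\cdot\rangle+|\nu|\,\omega$ over $S$. Applying (c) with no inequalities gives $\nu\in Q$.

Now let $\nu\notin T^-$ be a unit regular normal to $T_W$, where $\dim W\le d$. Given $\varepsilon>0$, take $a_j$ and $v$ from Lemma 2.2, and put $P=\{y\in W\mid\langle a_j,y\rangle\le0,\ j\ge1\}$. By (ii), the compact set of unit vectors $y\in P$ with $\langle a_0,y\rangle\le0$ does not meet $T_W$. Hence there is $M>0$ with

$$\langle a_0,y\rangle+M\operatorname{dist}(y,T_W)\ge0\qquad(y\in P).\tag{6}$$

Let $f=\langle a_0,\cdot\rangle+M\omega$ and $g_j=\langle a_j,\cdot\rangle$. If $y$ is feasible, then $\pi_Wy\in P$ and $\operatorname{dist}(\pi_Wy,T_W)\le\omega(y)$. So $f(y)\ge0=f(0)$ by (6).

There are at most $d-1$ inequalities, and $v$ satisfies (CQ1) by (i). Statement (c) and property (iii) give a point of $Q$ within distance $\varepsilon$ of $\nu$. Since $Q$ is a closed cone, it contains $N_d(T)$. □

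For a convex cone $C=K_v$, Lemma 2.1 reduces to the existence statement of Ref. [3]. By Proposition 1.1(b), the polar of $T(S,x)$ itself satisfies statement (b) of Theorem 2.1 exactly when all shadows of $T(S,x)$ of dimension at most $d$ are convex. The next example shows that the last level of the hierarchy is needed, and that the bound cannot be removed from (c).

*Example 2.1* Let $S=\{y\in\mathbb R^n\mid\max_iy_i\ge0\}$ with $n\ge2$, and let $x=0$. Then $T(S,x)=S$. Every line meets $S$, so $S_W=W$ for every proper subspace $W$. Hence $N_{n-1}(S)=\{0\}$, whereas $N_n(S)$ is the union of the negative coordinate half-axes.

Now take $n=d=2$, and consider a problem as in (c) with $c=\nabla f(0)$. If there is no inequality, then $c=0$. Otherwise, let $a\ne0$ be the gradient of the inequality. The open cone $\{w\mid\langle c,w\rangle<0,\ \langle a,w\rangle<0\}$ misses $S$. If it is empty, then $c+\beta a=0$ for some $\beta\ge0$. If it is not, then $\operatorname{cone}\{c,a\}\supseteq\mathbb R^2_+$ by polarity.

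Consequently, if the bound is ignored, every ray $Q$ through the open negative quadrant yields multipliers for all these problems. The intersection $\{0\}$ of these rays does not, as $f=2y_1-y_2$ and $g=2y_2-y_1$ show. So there is then no least cone.

## 3 The Least Cone under (CQ2)

Under (CQ2), the rule of Ref. [3] tolerates one convexificator that is not semiregular. We now determine the cone that this requires. Call (P) *almost semiregular* if at most one of its convexificators fails to be semiregular.

**Theorem 3.1** *Let $x\in S\subseteq\mathbb R^n$ and $A=A(S,x)$.*

(a) *Let $x$ be a locally weak efficient solution to an almost semiregular problem* (P) *of order at most $d$. If $v$ satisfies* (CQ2), *then there is an $N_d(A)$-multiplier satisfying* (2).

(b) *A closed cone $Q$ yields a $Q$-multiplier satisfying* (2) *for all such problems, of every order, and all such $v$, if and only if $N(A,0)\subseteq Q$.*

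*Proof* (a) Suppose that all the $\varphi_i$ and $\psi_j$ are negative at some $w\in A$. Choose $t_k\downarrow0$ along which the lower Dini derivative of the exceptional function, if there is one, is attained in the direction $w$. Since $w\in A$, there are $w_k\to w$ with $x+t_kw_k\in S$. This contradicts efficiency as before. Hence Lemma 2.1 applies to $C=A$.

(b) Sufficiency follows from (a) and Proposition 1.1(a). For necessity, let $x=0$, let $\nu$ be a unit regular normal to $A$ at some point, and let $\varepsilon>0$.

If $\nu\notin A^-$, apply Lemma 2.2 with $C=A$, $W=\mathbb R^n$ and $\kappa=1$. Put $h=\langle a_0,\cdot\rangle$ and $g_j=\langle a_j,\cdot\rangle$. If $\nu\in A^-$, put $h=-\langle\nu,\cdot\rangle+\varepsilon|\cdot|$, take no inequalities, and let $v=0$. In both cases, $h$ is sublinear and is positive on $(A\cap P)\setminus\{0\}$, where $P=\{y\mid g_j(y)\le0\text{ for all }j\}$.

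The function $\theta(w)=\limsup_{t\downarrow0}t^{-1}\operatorname{dist}(tw,S)$ is nonnegative, Lipschitz and positively homogeneous, and its zero set is $A$. By compactness, $h+M\theta\ge0$ on $P$ for some $M>0$. Define the Lipschitz function

$$f(y)=h(y)+M\max\{\theta(y)-\operatorname{dist}(y,S),\,0\}.$$

On $S$ we have $f=h+M\theta$, so $0$ minimizes $f$ over $S\cap P$. Along a sequence attaining $\theta(w)$, the second term contributes nothing to the limit of $f(tw)/t$. Hence $f^-(0;w)=h(w)$ for all $w$.

Thus $\{a_0\}$ in the first case, and the closed ball with center $-\nu$ and radius $\varepsilon$ in the second, is an upper convexificator of $f$. The problem is almost semiregular. In both cases, a $Q$-multiplier satisfying (2) gives $\operatorname{dist}(\nu,Q)\le\varepsilon$. Hence $Q$ contains all regular normals to $A$, and therefore $N(A,0)$. □

*Example 3.1* For $S=\{0\}\cup\{2^{-k}\mid k\ge1\}$ and $x=0$, we have $T(S,x)=\mathbb R_+$ and $A(S,x)=\{0\}$. The least cone is $-\mathbb R_+$ in Theorem 2.1 and $\mathbb R$ in Theorem 3.1.

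## 4 Complementarity and Rank Constraints

In this section, we compute $N_d$ for three nonconvex cones. Each is its own contingent cone at the origin. The first is the complementarity cone

$$\mathcal C=\{(a,b)\in\mathbb R^m_+\times\mathbb R^m_+\mid a_ib_i=0,\ i=1,\dots,m\}.$$

**Theorem 4.1** *The cone $N_d(\mathcal C)$ consists of the vectors $\nu=(\mu,\mu')$ such that $\max\{\mu_i,\mu_i'\}>0$ for at most $d-1$ indices $i$, and $\mu_i\mu_i'=0$ for each of these indices.*

*Proof* The set described is closed. Let $\nu\ne0$ belong to $\hat N(\mathcal C_W,z)$, where $\dim W\le d$. The cone $\pi_W(\mathcal C)$ is a finite union of polyhedral cones and is therefore closed. Choose $w\in\mathcal C$ of minimal support with $\pi_Ww=z$. The projections $\pi_We_l$ of the coordinate vectors in this support are linearly independent, since a dependence would allow us to reduce the support.

We have $\nu\in\hat N(\mathcal C,w)$. Hence $\nu_l=0$ for $l$ in the support of $w$, and $\mu_i,\mu_i'\le0$ whenever both entries of the $i$th pair of $w$ vanish. The independent vectors $\pi_We_l$ thus lie in $W\cap\nu^\perp$, so the support has at most $d-1$ elements. This proves one inclusion.

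Conversely, let $\nu$ be as described, with exceptional index set $H$. By symmetry, we may assume that $\mu_i=0$ for $i\in H$. Let $W$ be spanned by $\nu$ and the coordinate vectors of the variables $a_i$, $i\in H$. Let $z$ be the sum of these coordinate vectors. If $w=(a,b)\in\mathcal C$ and $\pi_Ww$ is near $z$, then $a_i>0$ and $b_i=0$ for $i\in H$. Hence $\langle\nu,w\rangle\le0=\langle\nu,z\rangle$, and $\nu\in\hat N(\mathcal C_W,z)$. □

Thus, under (CQ1), a smooth scalar problem over $\mathcal C$ with $q$ inequalities has an M-stationary multiplier at a local solution $x=0$ that violates strong stationarity in at most $q$ pairs.

We turn to matrices. Let $\mathbb S^m$ be the space of real symmetric matrices of order $m$, and let $i_+(Z)$ be the number of positive eigenvalues of $Z\in\mathbb S^m$. Put

$$\mathcal P_r=\{X\in\mathbb S^m\mid X\succeq0,\ \operatorname{rank}X\le r\},\qquad\mathcal D_r=\{X\in\mathbb R^{m\times l}\mid\operatorname{rank}X\le r\}.$$

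**Theorem 4.2** (a) *If $1\le r<m$, then*

$$N_d(\mathcal P_r)=\{Z\mid Z\preceq0\}\cup\Big\{Z\ \Big|\ \operatorname{rank}Z\le m-r,\ \ r\,i_+(Z)+\tfrac{r(r+1)}2\le d-1\Big\}.$$

(b) *If $1\le r<\min\{m,l\}$, then*

$$N_d(\mathcal D_r)=\{0\}\cup\Big\{Z\ \Big|\ \operatorname{rank}Z\le\min\{m,l\}-r,\ \ r\operatorname{rank}Z+\tfrac{r(r+1)}2\le d-1\Big\}.$$

Projections of these cones need not be closed, so a point of a shadow may have no preimage. The following lemma avoids this difficulty by a deformation whose estimate is uniform over the whole cone.

**Lemma 4.1** *Let $W\subseteq\mathbb S^m$ have dimension at most $d$. If $Z$ is a regular normal to $(\mathcal P_r)_W$ and $k=i_+(Z)\ge1$, then $rk+r(r+1)/2\le d-1$.*

*Proof* Suppose that $rk+r(r+1)/2\ge d$, and normalize $|Z|=1$. Choose $V\in\mathbb R^{m\times k}$ with $V^TZV=I_k$. Let $\rho$ be the orthogonal projection onto $W\cap Z^\perp$, a space of dimension at most $d-1$. For $D\succeq0$, we have

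$$\langle Z,VDV^T\rangle=\operatorname{tr}D,\qquad|\rho(VDV^T)|\le c\operatorname{tr}D,\qquad\text{where }c=|V|^2.\tag{7}$$

We assert that, for every $X\in\mathcal P_r$ and $\delta>0$, there is $X'\in\mathcal P_r$ with

$$\langle Z,X'-X\rangle=\delta,\qquad|\rho(X'-X)|\le c\delta.\tag{8}$$

Write $X=YY^T$ with $Y\in\mathbb R^{m\times r}$. For $A\in\mathbb S^r$ and $B\in\mathbb R^{k\times r}$, put

$$H=YAY^T+VBY^T+YB^TV^T.$$

The pairs $(A,B)$ form a space of dimension at least $d$, so some nonzero pair gives $\rho(H)=0$. Let $\gamma=\langle Z,H\rangle$. By changing the sign of the pair, we arrange that $\gamma\ge0$, and that $A$ has a negative eigenvalue if $\gamma=0$ and $A\ne0$. By an orthogonal change of the columns of $Y$ and $B$, we may take $A=\operatorname{diag}(a_1,\dots,a_r)$.

Let $y_i$ and $b_i$ be the columns of $Y$ and $B$. Let $t^*\in(0,\infty]$ be the supremum of the $t\ge0$ for which all $1+ta_i$ are positive. For $0\le t<t^*$, define

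$$X(t)=\sum_{i=1}^r(1+ta_i)\Big(y_i+\frac{tVb_i}{1+ta_i}\Big)\Big(y_i+\frac{tVb_i}{1+ta_i}\Big)^T\in\mathcal P_r.$$

Expanding, we obtain

$$X(t)=X+tH+VD(t)V^T,\qquad D(t)=t^2\sum_{i=1}^r\frac{b_ib_i^T}{1+ta_i}\succeq0.$$

Put $\chi(t)=\langle Z,X(t)-X\rangle=t\gamma+\operatorname{tr}D(t)$. If $\chi(t)=\delta$ for some $t$, then $X'=X(t)$ satisfies (8), by (7).

Otherwise, $\chi<\delta$ on $[0,t^*)$ by continuity. Then $t^*$ is finite. Indeed, $t^*=\infty$ would force $\gamma=0$ and $A\succeq0$, hence $A=0$ by our choice of sign. But then $B\ne0$, and $\chi(t)=t^2|B|^2$ is unbounded.

Since $\chi$ is bounded, $b_i=0$ for each $i$ with $1+t^*a_i=0$. Therefore $X(t)$, $D(t)$ and $\chi(t)$ have limits at $t^*$, and $X(t^*)$ has rank at most $r-1$. Let $v_1$ be the first column of $V$. The matrix

$$X'=X(t^*)+(\delta-\chi(t^*))\,v_1v_1^T$$

belongs to $\mathcal P_r$. It equals $X+t^*H+VDV^T$ for some $D\succeq0$ with $t^*\gamma+\operatorname{tr}D=\delta$. Again (7) gives (8), and the assertion is proved.

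Finally, let $Z$ be normal at $z$. Apply (8) along a sequence of matrices $X$ with $\pi_WX\to z$, and pass to a subsequence. We obtain $z'\in(\mathcal P_r)_W$ with $\langle Z,z'-z\rangle=\delta$ and $|z'-z|\le(1+c)\delta$. As $\delta>0$ is arbitrary, $Z$ is not a regular normal at $z$. This is a contradiction. □

*Proof of Theorem 4.2* The sets on the right-hand sides are closed, because $\operatorname{rank}$ and $i_+$ are lower semicontinuous.

(a) Let $Z\in\hat N(\mathcal P_r,X)$. If $\operatorname{rank}X<r$, then adding matrices $tuu^T$ to $X$ shows that $Z\preceq0$. If $\operatorname{rank}X=r$, then the curves $(I+tG)X(I+tG)^T$, with $G$ arbitrary, give $ZX=0$. By Proposition 1.1(a), every $Z\in N_d(\mathcal P_r)$ therefore satisfies $Z\preceq0$ or $\operatorname{rank}Z\le m-r$. Together with Lemma 4.1, this proves the inclusion $\subseteq$.

Conversely, the matrices $Z\preceq0$ lie in $\mathcal P_r^-$. Any other matrix of the right-hand side has the form $Z=\operatorname{diag}(0_r,\Lambda,-\Lambda')$ in an orthonormal basis, where $\Lambda\succ0$ has order $k=i_+(Z)$ and $\Lambda'\succeq0$. Partition $X$ accordingly. Let $W$ be spanned by $Z$ and the symmetric matrices supported in the blocks $(1,1)$, $(1,2)$ and $(2,1)$. Then $\dim W\le1+r(r+1)/2+rk\le d$.

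Put $z=\operatorname{diag}(I_r,0,0)$. If $X\in\mathcal P_r$ and $\pi_WX$ is near $z$, then $X_{11}$ is near $I_r$. The rank bound gives $X_{22}=X_{21}X_{11}^{-1}X_{12}$. Since $X_{33}\succeq0$,

$$\langle Z,\pi_WX-z\rangle=\langle Z,X\rangle\le\operatorname{tr}(\Lambda X_{21}X_{11}^{-1}X_{12})=O(|\pi_WX-z|^2).$$

Hence $Z$ is a regular normal to the shadow at $z$.

(b) Let $Z\in\hat N(\mathcal D_r,X)$. If $\operatorname{rank}X<r$, then adding rank-one matrices gives $Z=0$. If $\operatorname{rank}X=r$, then the curves $(I+tG)X$ and $X(I+tG)$ give $ZX^T=0$ and $X^TZ=0$. Thus $\operatorname{rank}Z\le\min\{m,l\}-r$ on $N_d(\mathcal D_r)$.

For the other inequality, consider the isometry

$$\iota:\mathbb R^{m\times l}\to\mathbb S^{m+l},\qquad\iota(X)=\frac1{\sqrt2}\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.$$

Its adjoint $\iota^*$ extracts $\sqrt2$ times the upper right block, so it maps $\mathcal P_r\subseteq\mathbb S^{m+l}$ onto $\mathcal D_r$. Since $\pi_{\iota(W)}=\iota\,\pi_W\,\iota^*$, the shadow of $\mathcal P_r$ on $\iota(W)$ is $\iota((\mathcal D_r)_W)$. Also $i_+(\iota(Z))=\operatorname{rank}Z$. Lemma 4.1 now proves the inclusion $\subseteq$.

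Conversely, let $Z$ belong to the right-hand side and have rank $k\ge1$. By the singular value decomposition, we may take $Z=\operatorname{diag}(0_r,\Lambda,0)$, where $\Lambda$ is a positive diagonal matrix of order $k$. Let $W^\perp$ be the common kernel of the linear maps

$$X\mapsto\langle Z,X\rangle,\qquad X\mapsto X_{11}+X_{11}^T,\qquad X\mapsto F(X):=X_{12}+X_{21}^T\Lambda.$$

Then $Z\in W$ and $\dim W\le1+r(r+1)/2+rk\le d$. The three maps depend only on $\pi_WX$.

Put $z=\pi_W\operatorname{diag}(I_r,0,0)$. If $X\in\mathcal D_r$ and $\pi_WX$ is near $z$, then $X_{11}+X_{11}^T\succeq I_r$. So $X_{11}$ is invertible, and $X_{22}=X_{21}X_{11}^{-1}X_{12}$. With $R=\Lambda X_{21}X_{11}^{-1}$, we have $X_{12}=F(X)-X_{11}^TR^T$. Therefore

$$\langle Z,X\rangle=\operatorname{tr}(RX_{12})=\operatorname{tr}(RF(X))-\operatorname{tr}(RX_{11}^TR^T)\le|R|\,|F(X)|-\tfrac12|R|^2\le\tfrac12|F(X)|^2.$$

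Since $F(z)=0$ and $\langle Z,z\rangle=0$, the matrix $Z$ is a regular normal to the shadow at $z$. □

**Corollary 4.1** *Let $S=\mathcal D_{\bar r}$ with $\bar r<\min\{m,l\}$. Let $\bar X$ be a locally weak efficient solution to* (P) *of rank $\bar r-r$, where $r\ge1$. Suppose that the functions are Lipschitz near $\bar X$ and differentiable at $\bar X$, and that $v$ satisfies* (CQ1). *Then there are $\alpha\in\mathbb R^p_+$ and $\beta\in\mathbb R^q_+$, with $\sum_i\alpha_i=1$ and satisfying* (2), *such that the matrix $G=\sum_i\alpha_i\nabla f_i(\bar X)+\sum_j\beta_j\nabla g_j(\bar X)$ obeys $\bar X^TG=0$, $G\bar X^T=0$, and*

$$\operatorname{rank}G\le\min\Big\{\min\{m,l\}-\bar r,\ \ \max\Big\{0,\Big\lfloor\frac{p+q-1}r-\frac{r+1}2\Big\rfloor\Big\}\Big\}.\tag{9}$$

*In particular, $G=0$ if $p+q\le r(r+3)/2$. For $p=1$ and every $q$, some problem with a $C^1$ objective and at most $q$ affine inequalities has a direction $v$ for which no multiplier satisfying* (2) *gives a rank smaller than the right-hand side of* (9).

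*Proof* Let $L^\perp=\{Z\mid\bar X^TZ=0,\ Z\bar X^T=0\}$. By Ref. [18], Theorem 3.2,

$$T(S,\bar X)=L+\{Z\in L^\perp\mid\operatorname{rank}Z\le r\}.$$

The space $L^\perp$ is isometric, with preservation of rank, to the space of matrices of size $(m-\bar r+r)\times(l-\bar r+r)$. Apply Proposition 1.1(c), Theorem 4.2(b), and Theorem 2.1 with $d=p+q$.

For the last statement, let $k\ge1$ be the right-hand side of (9); the case $k=0$ is trivial. The closed cone of matrices of rank at most $k-1$ does not contain $N_{q+1}(T(S,\bar X))$. Hence statement (c) of Theorem 2.1 fails for this cone. □

For comparison, M-stationarity gives only the first bound in (9) (Ref. [19]). The second bound does not depend on the size of the matrices.

We close with an example in which the Guignard and subregularity assumptions fail and the rule of Ref. [3] is strictly less informative than Theorem 2.1.

*Example 4.1* Let $S=\mathcal C\subseteq\mathbb R^2$, $f(a,b)=a-b$, and $g(a,b)=b^2-a$. The feasible set is $\mathbb R_+\times\{0\}$, the origin is a solution, and $v=(1,0)$ satisfies (CQ1). The linearized feasible cone is all of $\mathcal C$, and its polar differs from that of $\mathbb R_+\times\{0\}$. So the generalized Guignard condition fails, and with it metric subregularity.

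We have $-\nabla f(0)-\beta\nabla g(0)=(\beta-1,1)$. The only convex subcone of $\mathcal C$ containing $v$ is the ray through $v$, and its polar admits every $\beta\in[0,1]$. The polar $N_1(\mathcal C)$ of $\mathcal C$ admits no $\beta$. The cone $N_2(\mathcal C)$ admits exactly $\beta=1$, for which (2) holds with equality.

## References

1. Gauvin, J.: A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. Math. Program. **12**, 136–138 (1977)
2. Nguyen, V.H., Strodiot, J.-J., Mifflin, R.: On conditions to have bounded multipliers in locally Lipschitz programming. Math. Program. **18**, 100–106 (1980)
3. Li, X.F., Zhang, J.Z.: Existence and boundedness of the Kuhn-Tucker multipliers in nonsmooth multiobjective optimization. J. Optim. Theory Appl. **145**, 373–386 (2010)
4. Ye, J.J.: Multiplier rules under mixed assumptions of differentiability and Lipschitz continuity. SIAM J. Control Optim. **39**, 1441–1460 (2001)
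5. Gfrerer, H.: Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints. SIAM J. Optim. **24**, 898–931 (2014)
6. Gfrerer, H.: Linearized M-stationarity conditions for general optimization problems. Set-Valued Var. Anal. **27**, 819–840 (2019)
7. Benko, M., Gfrerer, H.: On estimating the regular normal cone to constraint systems and stationarity conditions. Optimization **66**, 61–92 (2017)
8. Ioffe, A.D.: Approximate subdifferentials and applications. I. The finite dimensional theory. Trans. Am. Math. Soc. **281**, 389–416 (1984)
9. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)
10. Rockafellar, R.T.: Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming. Math. Program. Study **17**, 28–66 (1982)
11. Giannessi, F.: Constrained Optimization and Image Space Analysis, vol. 1. Springer, New York (2005)
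12. Barvinok, A.I.: Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. **13**, 189–202 (1995)
13. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**, 339–358 (1998)
14. Boumal, N., Voroninski, V., Bandeira, A.S.: Deterministic guarantees for Burer-Monteiro factorizations of smooth semidefinite programs. Commun. Pure Appl. Math. **73**, 581–608 (2020)
15. Jeyakumar, V., Luc, D.T.: Nonsmooth calculus, minimality, and monotonicity of convexificators. J. Optim. Theory Appl. **101**, 599–621 (1999)
16. Dutta, J., Chandra, S.: Convexifactors, generalized convexity, and optimality conditions. J. Optim. Theory Appl. **113**, 41–64 (2002)
17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
18. Schneider, R., Uschmajew, A.: Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality. SIAM J. Optim. **25**, 622–646 (2015)
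19. Hosseini, S., Luke, D.R., Uschmajew, A.: Tangent and normal cones for low-rank matrices. In: Nonsmooth Optimization and Its Applications, pp. 45–53. Birkhäuser, Cham (2019)
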